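\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}

\title{Sharp Dimension-Free Error Correction by\\ Stochasticity in Discrete Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete diffusion sampler can erase earlier mistakes by corrupting its own tokens, but it must then predict those tokens again. Yuan, Jeong and Aghazadeh bounded this tradeoff for a single token. In their extension to sequences, the contraction coefficient approaches one exponentially fast in the length. We prove a bound for every length, data distribution and schedule of reverse and forward moves. A forward move that retains a fraction $u$ of the tokens multiplies the KL error above a floor $\Delta_\lambda$ by at most $u^\lambda$. The floor is the defect of the data in approximate tensorization of entropy at rate $\lambda$. It is zero for weakly dependent data and at most $\log N$ for an equal mixture of $N$ such distributions. For masking diffusion the bound is sharp: one data distribution and one denoiser attain it for all schedules at once, up to an arbitrarily small error per token. As a consequence, if $\Delta_\lambda=0$ and the denoiser has error $\ell(\alpha)$ per masked token at signal level $\alpha$, the minimax error per token in the limit of fine discretization is exactly $\min_a\{a\ell(a)/\lambda+\int_a^1\ell\}$. An explicit sequence of shrinking restarts attains this value.
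\end{abstract}

\section{Introduction}
Discrete diffusion models generate a sequence through repeated calls to a learned denoiser~\cite{D3PM,TLDR,MDLM}. Between calls, the sampler may return some tokens to the noise distribution~\cite{DDIM,ReMDM}. With an exact posterior this has no effect on the output law. With a learned posterior it removes old errors and creates new ones, and we would like to know which effect is larger.

Yuan, Jeong and Aghazadeh~\cite{YJA} approach this question through strong data processing inequalities. Their main result, Theorem~3.3, bounds the total variation (TV) error by $\sum_k(\prod_{j>k}A_j)B_k\epsilon_k$, where $\epsilon_k$ is the posterior error at step $k$, and where stochasticity lowers $A_k$ and raises $B_k$. The theorem concerns one token and the two extreme levels of stochasticity. Its extension to $D$ tokens~\cite[Theorem~B.3]{YJA} uses coefficients that are exponentially close to one, even for independent tokens. Neither result comes with a lower bound on the sampling error, so they do not decide whether stochasticity helps.

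We remove the dimension from the contraction coefficient, and for masking we determine the worst-case error exactly. Two observations drive the upper bound. First, the forward move does not use the denoiser, so it contracts whatever error the reverse move has made. Second, multimodal data may protect only a small part of the error from noise. For a mixture of two equally likely product distributions, that part is at most $\log 2$, while the total error can be of order $D$. We therefore measure contraction toward a floor.

Our contributions are the following.
\begin{itemize}
\item We prove a contraction theorem under model error for all dimensions, data distributions and schedules, including restarts (Theorem~\ref{thm:main}). Its KL form has a dimension-free coefficient. Its TV form contains \cite[Theorem~3.3]{YJA} as the case $D=1$.
\item For masking, we show that the floor is the smallest possible for every data distribution (Lemma~\ref{lem:forward}), and that a single instance attains the accumulated error bound for every schedule (Theorem~\ref{thm:sharp}).
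\item We find the minimax optimal use of stochasticity in masking diffusion, and an exact criterion for when it improves on sampling without remasking (Theorem~\ref{thm:opt}).
\end{itemize}

\section{Background}
\noindent{\bf Corruption process.} Let $\cS$ be an alphabet of size $S\ge2$, let $p$ be the data distribution on $\cS^D$, and let $\pi$ be a distribution on $\cS$. The channel $T_u$ acts independently on the coordinates, retaining each with probability $u$ and otherwise redrawing it from $\pi$. Thus $T_uT_v=T_{uv}$. We index marginals by the signal level $\alpha\in[0,1]$ and write $p_\alpha=pT_\alpha$. Uniform diffusion has uniform $\pi$. In masking diffusion, $\pi$ is the point mass at a symbol $M$ that does not occur in the data.

Let $P_\alpha(\cdot\mid x)$ be the posterior of the clean sequence, defined arbitrarily if $p_\alpha(x)=0$. Superscripts denote coordinates or marginals, as in $x^{-i}$, $P^i_\alpha$ and $P^U_\alpha$ for $U\subseteq[D]$. The denoiser supplies estimates $\hat P^i_\alpha$ of $P^i_\alpha$.

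\medskip\noindent{\bf Sampling with adjustable stochasticity.} A \emph{schedule} consists of levels $\alpha_k<\beta_k\le1$ and retention probabilities $u_k\in(0,1]$, for $1\le k\le K$, such that
\[
\alpha_1=0,\qquad \alpha_{k+1}=u_k\beta_k,\qquad \alpha_{K+1}=1 .
\]
Put $h_k=\beta_k-\alpha_k$ and $b_k=h_k/(1-\alpha_k)$. The sampler starts from $q_1=\pi^{\otimes D}$. Step $k$ uses one denoiser evaluation at the current state $x\sim q_k$ and makes two moves.
\begin{enumerate}
\item \emph{Reverse move.} Put each coordinate in a set $U$ independently with probability $b_k$. For $i\in U$, replace $x^i$ by an independent draw $z^i\sim\hat P^i_{\alpha_k}(\cdot\mid x)$.
\item \emph{Forward move.} Apply $T_{u_k}$.
\end{enumerate}
The output has law $q_{K+1}$. This is the DDIM/ReMDM update with noise probability $1-u_k$. The discrete probability flow (DPF) update of \cite[Theorem~3.3]{YJA} is $u_k=1$, and the stochastic update there is $\beta_k=1$. Restarts, for which $\alpha_{k+1}<\alpha_k$, are allowed.

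\medskip\noindent{\bf Sources of error.} As in \cite{YJA}, errors are averaged over the states that the sampler visits. The error of step $k$ is
\[
e_k=\E_{x\sim q_k,\,U}\,\KL\Big(\bigotimes_{i\in U}\hat P^i_{\alpha_k}(\cdot\mid x)\,\Big\|\,P^U_{\alpha_k}(\cdot\mid x)\Big)\in[0,\infty].
\]
When finite, it splits as $e_k=b_k\epsilon_k+\delta_k$ into a model error and a parallel decoding error,
\[
\epsilon_k=\E\sum_{i=1}^D\KL\big(\hat P^i_{\alpha_k}(\cdot\mid x)\,\big\|\,P^i_{\alpha_k}(\cdot\mid x)\big),\qquad
\delta_k=\E\log\frac{\prod_{i\in U}P^i_{\alpha_k}(z^i\mid x)}{P^U_{\alpha_k}(z^U\mid x)} .
\]
The term $\delta_k$ can have either sign. It involves only tokens decoded in the same step, and it vanishes for product data.

\medskip\noindent{\bf Dependence in the data.} For $q\ll p$ and $\lambda\in(0,1]$, define
\[
\cE(q\|p)=\sum_{i=1}^D\big[\KL(q\|p)-\KL(q^{-i}\|p^{-i})\big],\qquad
\Delta_\lambda(p)=\sup_{q\ll p}\Big[\KL(q\|p)-\frac1\lambda\cE(q\|p)\Big].
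\]
The \emph{defect} $\Delta_\lambda(p)$ is finite and nonnegative for every $p$. The condition $\Delta_\lambda(p)=0$ is approximate tensorization of entropy with constant $1/\lambda$. It holds with $\lambda=1$ for product distributions, and with $\lambda$ independent of $D$ for many weakly dependent spin systems~\cite{CMT,CLV}. Mixtures satisfy
\begin{equation}\label{eq:mixture}
\Delta_\lambda\Big(\sum_cw_c\,p^{(c)}\Big)\le\max_c\Big[\log\frac1{w_c}+\Delta_\lambda(p^{(c)})\Big]
\end{equation}
by the usual entropy decomposition (Appendix~\ref{app:entropy}). For general data the defect can be of order $D$.

\section{Explaining Error Correction in High Dimension}
\emph{How much of an error made at step $k$ is still present in the output?} We first bound this amount, treating the forward move, the exact reverse move and the learned sampler in turn. We then show that the bound is attained. All proofs are in Appendix~\ref{app:theory}.

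\subsection{Information-Theoretic Analysis}
For a kernel $Q$, let $\eta_{\mathrm{KL}}(p,Q)$ be the least $\eta\ge0$ with $\KL(qQ\|pQ)\le\eta\,\KL(q\|p)$ for all $q\ll p$. Let $\eta_{\mathrm{TV}}(Q)=\max_{x,x'}\TV(Q(x,\cdot),Q(x',\cdot))$. Set $\kappa=1+2/S$ for uniform diffusion and $\kappa=1$ for every other $\pi$.

\begin{lemma}[Forward Contraction to a Floor]\label{lem:forward}
For every distribution $p$ on $\cS^D$, every $q\ll p$, $\lambda\in(0,1]$ and $u\in[0,1]$,
\begin{equation}\label{eq:forward}
\KL(qT_u\|pT_u)\le u^{\kappa\lambda}\KL(q\|p)+(1-u^{\kappa\lambda})\Delta_\lambda(p).
\end{equation}
For masking, if $M$ does not occur under $p$, then $\Delta_\lambda(p)$ is the smallest constant for which \eqref{eq:forward} holds for all $q$ and $u$.
\end{lemma}

The obstruction to contraction named in \cite{YJA} is data supported on repeated-symbol sequences such as AAAA and BBBB. If the two are equally likely, \eqref{eq:mixture} gives $\Delta_1\le\log2$ at every length, and the same holds for noisy copies of these sequences.

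The exact reverse move also contracts without a loss in the dimension. Let $R_k$ be the reverse move in which $z^U$ is drawn jointly from $P^U_{\alpha_k}(\cdot\mid x)$, and let $Q_k=R_kT_{u_k}$.

\begin{lemma}[Reverse Contraction in Every Dimension]\label{lem:reverse}
For every $p$, we have $p_{\alpha_k}R_k=p_{\beta_k}$ and
\[
\eta_{\mathrm{KL}}(p_{\alpha_k},R_k)\le C_k:=1-b_k+b_k\,\eta_{\mathrm{KL}}(p_{\alpha_k},P_{\alpha_k}).
\]
\end{lemma}

This is the one-token DPF bound of \cite[Lemma~3.2]{YJA}, now valid under arbitrary dependence between tokens. We next include the denoiser.

\begin{theorem}[Dimension-Free Contraction Under Model Error]\label{thm:main}
Fix any $D$, $p$, $\pi$, denoiser and schedule, and any $\lambda\in(0,1]$. Put
\[
A_k=u_k^{\kappa\lambda},\qquad W_k=\prod_{j=k}^KA_j,\qquad B_k=u_kb_k .
\]
\textup{(a)} The errors $H_k=\KL(q_k\|p_{\alpha_k})$ satisfy $H_{k+1}\le A_k(H_k+e_k)+(1-A_k)\Delta_\lambda(p)$. Consequently,
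\begin{equation}\label{eq:main}
\KL(q_{K+1}\|p)\le\sum_{k=1}^KW_k\,e_k+(1-W_1)\,\Delta_\lambda(p).
\end{equation}
\textup{(b)} Let $x\sim q_k$, and let $V$ contain each coordinate independently with probability $B_k$. With all posteriors evaluated at level $\alpha_k$ and state $x$, put
\[
\epsilon^{\mathrm{TV}}_k=\E\sum_i\TV(\hat P^i,P^i),\qquad
\delta^{\mathrm{TV}}_k=\E\,\TV\Big(\bigotimes_{i\in V}P^i,P^V\Big)\le\binom D2B_k^2 .
\]
Then
\[
\TV(q_{K+1},p)\le\sum_{k=1}^K\Gamma_k\big(B_k\epsilon_k^{\mathrm{TV}}+\delta_k^{\mathrm{TV}}\big),\qquad
\Gamma_k:=\eta_{\mathrm{TV}}(Q_{k+1}\cdots Q_K).
\]
If $D=1$, then $\Gamma_k\le\prod_{j>k}u_j\big(1-b_j+b_j\eta_{\mathrm{TV}}(P_{\alpha_j})\big)$. For any $D$, if $\Delta_\lambda(p)=0$ and $\Lambda_k:=\max_x\log(1/p_{\alpha_{k+1}}(x))$ is finite, then $\Gamma_k^2\le2\Lambda_k\prod_{j>k}A_jC_j$.
\end{theorem}

For $D=1$ we have $\delta_k^{\mathrm{TV}}=0$, and the choices $u_k=1$ and $b_k=1$ in part (b) give the two bounds of \cite[Theorem~3.3]{YJA}.

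For large $D$, the relevant comparison is \cite[Theorem~B.3]{YJA}, which uses $\sup_{p'}\eta_{\mathrm{KL}}(p',Q_k)$. For masking with $\alpha_k>0$, this is at least $1-(1-u_k)^D$ whenever two data sequences $x,x'$ differ in every coordinate. To see this, compare the point mass at $x$ with the uniform law on $\{x,x'\}$. If $u_k\ge1/2$, that bound needs order $2^D$ steps to halve an error. In \eqref{eq:main}, total noise $\sum_j\log(1/u_j)=(\log2)/(\kappa\lambda)$ suffices above the floor. In part (b), noise of order $\lambda^{-1}\log\Lambda_k$ suffices, and for uniform diffusion $\Lambda_k\le D\log(S/(1-\alpha_{k+1}))$.

\subsection{Worst-Case Validation}
For the rest of the main text we consider masking, so $W_k=\prod_{j\ge k}u_j^\lambda$. Let $\ell:[0,1]\to(0,\infty)$ be Lipschitz. An \emph{$\ell$-accurate instance} consists of a distribution $p$ with full support on the mask-free sequences, together with a denoiser that copies visible tokens and satisfies
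\[
\KL\big(\hat P^i_\alpha(\cdot\mid x)\,\big\|\,P^i_\alpha(\cdot\mid x)\big)\le\ell(\alpha)\qquad\text{whenever }x^i=M\text{ and }p_\alpha(x)>0 .
\]
Its interaction strength is the finite number
\[
J=\frac1D\sum_{i<j}J_{ij},\qquad
J_{ij}=\max_{C\subseteq[D]\setminus\{i,j\}}\ \max_z\ \log\frac{p(z^i\mid z^C)\,p(z^j\mid z^C)}{p(z^i,z^j\mid z^C)} .
\]
We summarize a schedule by its \emph{discounted loss} and its \emph{effective step size},
\[
\cR=\sum_kW_kh_k\,\ell(\alpha_k),\qquad \bar h=\sum_kW_kh_k^2 .
\]
However many steps are taken, $\bar h\le\max_kh_k/\lambda$ (Lemma~\ref{lem:weights}).

\begin{theorem}[Exact Worst-Case Error]\label{thm:sharp}
Fix $\lambda\in(0,1]$ and $\ell$.

\noindent\textup{(a)} For every $\ell$-accurate instance and every schedule,
\[
\tfrac1D\KL(q_{K+1}\|p)\le\cR+J\bar h+\Delta_\lambda(p)/D .
\]
\textup{(b)} For every $\gamma>0$ and all sufficiently large $D$, there is an $\ell$-accurate instance on $\{0,1\}^D$ with $\Delta_\lambda(p)=0$ and the following properties. For all $u\in[0,1]$, $\eta_{\mathrm{KL}}(p,T_u)\ge u^\lambda-\gamma$. For every schedule,
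\begin{align}
\tfrac1D\KL(q_{K+1}\|p)&\ge\tfrac1D\sum_kW_ke_k-\gamma,\label{eq:low1}\\
\tfrac1D\KL(q_{K+1}\|p)&\ge\cR-\gamma-\tfrac12D\|\ell\|_\infty\bar h.\label{eq:low2}
\end{align}
\end{theorem}

By \eqref{eq:low1}, the bound \eqref{eq:main} is an equality on this instance up to $\gamma$ per token, for coarse and fine schedules alike. By (a) and \eqref{eq:low2}, $\cR$ is the worst-case error per token as $\bar h\to0$.

The instance is $p(x)\propto\exp(-L|x|^\mu)$, where $|x|$ counts ones and $\mu$ is close to $\lambda$. Each one acts as a wrong token, and the denoiser writes ones too often. Since the energy is concave, wrong tokens make further wrong tokens less surprising. Thinning them by a factor $u$ therefore lowers the error only by a factor $u^\mu$.

\section{Shrinking Restart Sampling (SRS)}
Theorem~\ref{thm:sharp} reduces the choice of stochasticity to minimizing $\cR$. We show that it is optimal to spend all the noise at a single level $a$. The resulting schedule has two phases of $m$ steps each.

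\medskip\noindent{\bf Restarting.} For $1\le k\le m$, take $\beta_k=a$. Take $u_k=(k/(k+2))^{1/\lambda}$ for $k<m$, and $u_m=1$. The early restarts are long and coarse, and their discretization error is erased by the later, shorter ones. This phase is omitted if $a=0$.

\medskip\noindent{\bf Finishing.} Move from level $a$ to level $1$ in $m$ equal DPF steps. This phase is omitted if $a=1$.

\begin{theorem}[Optimal Stochasticity]\label{thm:opt}
Let
\[
G(a)=\frac{a\,\ell(a)}{\lambda}+\int_a^1\ell(\alpha)\,d\alpha,\qquad G^*=\min_{a\in[0,1]}G(a).
\]
On every $\ell$-accurate instance, SRS at level $a$ has $\bar h\le5/(\lambda^2m)$ and
\[
\frac1D\KL(q_{K+1}\|p)\le G(a)+\frac{5(\Lip(\ell)+J)}{\lambda^2m}+\frac{\Delta_\lambda(p)}D .
\]
Conversely, for every $\gamma>0$ there is an $\ell$-accurate instance with $\Delta_\lambda(p)=0$ on which every sequence of schedules with $\bar h\to0$ satisfies $\liminf\frac1D\KL(q_{K+1}\|p)\ge G^*-\gamma$.
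\end{theorem}

Thus $G^*$ is the minimax error per token over $\ell$-accurate instances with zero defect, in the limit of fine discretization. The lower bound holds even if the schedules are tuned to the instance.

\medskip\noindent{\bf Impact of the error profile.} By Theorem~\ref{thm:sharp}, the worst-case limit for DPF sampling is $G(0)=\int_0^1\ell$. Stochasticity therefore improves the worst case if and only if
\[
\ell(a)<\frac\lambda a\int_0^a\ell(\alpha)\,d\alpha\qquad\text{for some }a\in(0,1].
\]
In words, the denoiser's error at some level must fall below $\lambda$ times its average over the noisier levels. A constant profile never meets this condition. For decreasing profiles the gain can be an arbitrarily large factor, since $G^*\le\ell(1)/\lambda$.

\section{Related Work}
\paragraph{Convergence of Discrete Diffusion Samplers.} Recent analyses bound the number of steps in terms of the dependence in the data, for uniform, masking and remasking processes~\cite{DHW1,DHW2,Wainwright}. Their focus is discretization. The estimation errors in \cite{DHW1,DHW2} are measured under the true marginals and are added along the trajectory. Our subject is the rate at which errors are forgotten, and neither type of result implies the other.

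\paragraph{Error Correction by Remasking and Restarts.} The closest work is \cite{YJA}, from which we take the question and the splitting of a step into reverse and forward moves. Restarts were introduced for continuous diffusion in \cite{Restart}, and correction loops at a fixed level appear in \cite{ReMDM}. SRS has the same shape, with weights borrowed from iterate averaging in stochastic optimization~\cite{LSB}. Zhou, Wu and Zanette~\cite[Proposition~2]{ZWZ} give a one-step recursion for remasking with a learned denoiser, in the opposite direction of KL. Their contraction ratio depends on the current law and is bounded by one through data processing. Lou et al.~\cite{Lou} treat invariance and the one-sweep bias of parallel remasking with an ideal denoiser. For Gibbs samplers, Sana et al.~\cite{Sana} prove rapid mixing under bounded influence, and Lin, Smith and Zhao~\cite{LSZ} bound the stationary error caused by approximate conditionals under entropy factorization.

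\paragraph{Entropy Contraction on Product Spaces.} Lee~\cite{Lee} proved that approximate tensorization implies contraction of KL under erasure of many coordinates, by analogy with the proximal sampler~\cite{CCSW}. Up to constants, the zero-defect masking case of \eqref{eq:forward} is his result. We also use his idea that the functional inequality survives the addition of noise. We add the floor, general $\pi$, and the exact exponent with its extremal example, and we derive the matching bounds for learned samplers.

\section{Conclusion}
Stochasticity discounts past errors at a rate set by entropy tensorization, down to a floor set by its defect. For masking this description is exact in the worst case and identifies the best level at which to add noise. Several limitations remain. Errors are measured on the sampler's own states, which a training loss does not directly control. The KL bound is infinite if a reverse move can leave the support of the posterior, although the TV bound remains valid. Our lower bounds concern masking with schedules that ignore the current state. We leave open the exact worst case for uniform diffusion and for confidence-based remasking.

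\appendix
\section{Entropy Background}\label{app:entropy}
For a random variable $F\ge0$, let $\Ent F=\E[F\log F]-\E F\log\E F$, and define $\Ent(F\mid\mathcal G)$ in the same way with conditional expectations. We use three standard facts~\cite{BLM}. The functional $\Ent$ is convex in $F$. If $Y$ has independent coordinates, then $\Ent f(Y)\le\sum_i\E\Ent(f(Y)\mid Y^{-i})$. If $\mathcal G\subseteq\mathcal H$, then
\begin{equation}\label{eq:chain}
\E\Ent(F\mid\mathcal G)=\E\Ent(F\mid\mathcal H)+\E\Ent\big(\E[F\mid\mathcal H]\,\big|\,\mathcal G\big).
\end{equation}
In particular, conditioning on more lowers the expected entropy.

Taking $f=q/p$ and using homogeneity shows that $\Delta_\lambda(p)$ is the least $\Delta$ such that, for $X\sim p$ and all $f\ge0$,
\begin{equation}\label{eq:AT}
\Ent f(X)\le\frac1\lambda\sum_i\E\Ent(f(X)\mid X^{-i})+\Delta\,\E f(X).
\end{equation}
To prove \eqref{eq:mixture}, let $C$ be the component of $X$, let $F=f(X)$ have mean one, and put $F_c=\E[F\mid C=c]\le1/w_c$. By \eqref{eq:chain}, and by \eqref{eq:AT} within each component,
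\[
\Ent F\le\sum_cw_cF_c\big[\log F_c+\Delta_\lambda(p^{(c)})\big]+\frac1\lambda\sum_i\E\Ent(F\mid C,X^{-i}).
\]
Now use $\sum_cw_cF_c=1$ and remove $C$ from the conditioning.

We also use two published inequalities. On a single token, the uniform channel with retention $w$ contracts the KL divergence between any two inputs by a factor of at most
\begin{equation}\label{eq:potts}
\frac{Sw^2}{(S-2)w+2};
\end{equation}
see \cite{GP} and \cite[Lemma~3.1]{YJA}. For $t\in[0,1]$ and $0<\tau<1/2$, the refined Pinsker inequality~\cite{OW} gives
\begin{equation}\label{eq:OW}
\KL\big(\mathrm{Ber}(t)\,\|\,\mathrm{Ber}(\tau)\big)\ge\frac{(t-\tau)^2}{1-2\tau}\log\frac{1-\tau}\tau .
\end{equation}

\section{Theoretical Results}\label{app:theory}
\subsection{Defects and Weights}
\begin{lemma}[Noise Does Not Increase the Defect]\label{lem:defect}
For $\lambda\in(0,1]$ and $u\in[0,1]$, we have $\Delta_\lambda(pT_u)\le\Delta_\lambda(p)$.
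\end{lemma}
\begin{proof}
Let $X\sim p$ and $Y\sim T_u(X,\cdot)$, and let $F=f(Y)\ge0$ have mean one. Put $g=\E[F\mid X]$ and $g_i=\E[F\mid X,Y^{-i}]$. The coordinates of $Y$ are independent given $X$. Hence \eqref{eq:chain}, tensorization and \eqref{eq:AT} give
\[
\Ent F=\E\Ent(F\mid X)+\Ent g\le\sum_i\E\Ent(F\mid X,Y^{-i})+\frac1\lambda\sum_i\E\Ent(g\mid X^{-i})+\Delta_\lambda(p).
\]
Given $X^{-i}$, the variables $X^i$ and $Y^{-i}$ are independent, and $g$ is the average of $g_i$ over $Y^{-i}$. Convexity therefore gives $\E\Ent(g\mid X^{-i})\le\E\Ent(g_i\mid X^{-i},Y^{-i})$. By \eqref{eq:chain},
\[
\E\Ent(F\mid X,Y^{-i})+\E\Ent(g_i\mid X^{-i},Y^{-i})=\E\Ent(F\mid X^{-i},Y^{-i})\le\E\Ent(F\mid Y^{-i}).
\]
Since $1\le1/\lambda$, inequality \eqref{eq:AT} holds for $Y$ with $\Delta=\Delta_\lambda(p)$.
\end{proof}

\begin{lemma}[Total Discounted Weight]\label{lem:weights}
For any schedule, put $s_k=\sum_{j\ge k}\log(1/u_j)$. If $0<\lambda\le\mu\le1$, then
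\[
\sum_ke^{-\lambda s_k}h_k\le\frac1\lambda,\qquad
\sum_k\big(e^{-\lambda s_k}-e^{-\mu s_k}\big)h_k\le\frac{2(\mu-\lambda)}{\lambda^2}.
\]
\end{lemma}
\begin{proof}
The first sum is $y_{K+1}$, where $y_1=0$ and $y_{k+1}=u_k^\lambda(y_k+h_k)$. Let $c=1/\lambda-1$. Concavity of $u^\lambda$ gives
\begin{equation}\label{eq:concave}
1-u\le(1-u^\lambda)/\lambda\qquad(0\le u\le1),
\end{equation}
that is, $u^\lambda-u\le c(1-u^\lambda)$. Hence $u^\lambda(\beta+c)\le u\beta+c$ for $\beta\in[0,1]$. By induction $y_k\le\alpha_k+c$, which proves the first claim. For the second, use
\[
e^{-\lambda s}-e^{-\mu s}\le(\mu-\lambda)se^{-\lambda s}\le\frac{\mu-\lambda}\lambda\,e^{-\lambda s/2}
\]
and apply the first claim with $\lambda/2$.
\end{proof}

\subsection{The Extremal Distribution}\label{app:example}
Fix $\mu\in(0,1]$. On $\{0,1\}^D$, define
\[
p(x)=\frac{e^{-\Psi_{|x|}}}Z,\qquad \Psi_n=Ln^\mu,\qquad L=D^{1-\mu/2}.
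\]
The increments $d_n=\Psi_n-\Psi_{n-1}$ are nonincreasing. For $1\le n\le D$,
\begin{equation}\label{eq:increments}
\mu\Psi_n\le nd_n\le\mu\Psi_n+L,\qquad d_n\ge d_*:=\mu D^{\mu/2}.
\end{equation}
Both lower bounds follow from $d_n\ge\mu Ln^{\mu-1}$. The upper bound follows from $1-(1-t)^\mu\le\mu t+(1-\mu)t^2$ at $t=1/n$. This inequality holds on $[0,1]$ because the power series of its left side has nonnegative coefficients with sum one, the first of which is $\mu$.

Put $\zeta=e^{-d_*}$. Then $1\le Z\le(1+\zeta)^D$, so $p(\mathbf 0)=1/Z\to1$ as $D\to\infty$.

\begin{lemma}[Tensorization for a Concave Energy]\label{lem:example}
If $0<\lambda<\mu<1$, then $\Delta_\lambda(p)=0$ for all sufficiently large $D$.
\end{lemma}
\begin{proof}
Fix $\rho\in(\lambda,\mu)$. There is $c=c(\rho)>0$ such that
\begin{equation}\label{eq:scalar}
\rho\big((1+t)^{1/\rho}-1\big)-t\ge\frac{c\,t^2}{1+|t|}\qquad(t\ge-1).
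\end{equation}
Indeed, the left side is continuous and positive for $t\ne0$, equals $\frac12(1/\rho-1)t^2+o(t^2)$ near zero, and grows superlinearly.

By continuity it suffices to treat $f=q/p>0$. Let $\phi(y,v)=y\log(y/v)-y+v\ge0$, so that $H:=\KL(q\|p)=\sum_xp(x)\phi(f(x),1)$. Write each edge of the cube as $(x,y)$ with $|x|=|y|+1$. Then $\cE(q\|p)$ is the sum over edges of
\[
\cE_{xy}=p(x)\phi(f(x),v)+p(y)\phi(f(y),v),
\]
where $v$ is the $p$-weighted mean of $f$ on the edge.

\medskip\noindent\textbf{Step 1: One edge.} Let $n=|x|$ and $w=e^{d_n}/D^2$, so that $p(y)=D^2w\,p(x)$. The identity
\[
\phi(r,v)+\phi(r,1)=2\phi(r,\sqrt v)+(\sqrt v-1)^2
\]
gives
\begin{equation}\label{eq:edge1}
\cE_{xy}+D^{-2}p(y)\phi(f(y),1)\ge p(x)\big[\phi(f(x),v)+w(\sqrt v-1)^2\big].
\end{equation}
Put $s=\rho/n$ and $t=f(x)^s-1$. For large $D$ we have $f(x)\le1/p(x)\le2e^{\Psi_n}$, so \eqref{eq:increments} gives $1+|t|\le2e^{(\rho/\mu)d_n}$. Thus
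\[
\frac w{1+|t|}\ge\frac{e^{(1-\rho/\mu)d_*}}{2D^2}\longrightarrow\infty .
\]
For large $D$, it follows that $w-t\ge(1+|t|)/c$ for every $f$ and every edge.

The inequality $\phi(f(x),v(1+t))\ge0$ reads $\phi(f(x),v)\ge f(x)\log(1+t)-vt$. Minimizing a quadratic in $\sqrt v$ gives $-vt+w(\sqrt v-1)^2\ge-t-t^2/(w-t)$. Moreover, by \eqref{eq:scalar},
\[
t+\frac{t^2}{w-t}\le\rho\big((1+t)^{1/\rho}-1\big)\le s\big((1+t)^{1/s}-1\big)=s\,(f(x)-1).
\]
The second inequality holds because $((1+t)^r-1)/r$ is nondecreasing in $r>0$, and $1/s\ge1/\rho$. Since $\log(1+t)=s\log f(x)$, the bracket in \eqref{eq:edge1} is at least $s\,\phi(f(x),1)$. Hence
\begin{equation}\label{eq:edge2}
\cE_{xy}+D^{-2}p(y)\phi(f(y),1)\ge\frac\rho{|x|}\,p(x)\phi(f(x),1).
\end{equation}

\noindent\textbf{Step 2: Summing over edges.} A vertex $x$ is the upper end of $|x|$ edges and the lower end of at most $D$ edges. Summing \eqref{eq:edge2} gives
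\[
\cE(q\|p)+H/D\ge\rho\big[H-p(\mathbf 0)\phi(f(\mathbf 0),1)\big].
\]
Let $\tau=1-p(\mathbf 0)$, which tends to zero. By $\phi(r,1)\le(r-1)^2$, \eqref{eq:OW} and data processing,
\[
p(\mathbf 0)\phi(f(\mathbf 0),1)\le\frac{(q(\mathbf 0)-p(\mathbf 0))^2}{1-\tau}\le\frac H{(1-\tau)\log((1-\tau)/\tau)} .
\]
Therefore $\cE(q\|p)\ge(\rho-o(1))H$ uniformly in $q$. This is at least $\lambda H$ for large $D$.
\end{proof}

\subsection{Proofs of Main Theorems}
\begin{proof}[Proof of Lemma~\ref{lem:forward} (Forward Contraction to a Floor)]\ \\
\textbf{Contraction.} For $v_1,\dots,v_D\in[0,1]$, let $\Phi(v_1,\dots,v_D)$ be the KL divergence between the images of $q$ and $p$ when coordinate $i$ is corrupted with retention $v_i$. The probabilities involved are polynomials, and their supports are constant on $(0,1)^D$, so $\Phi$ is smooth there. It is continuous on $[0,1]^D$ because $q$ is bounded by a multiple of $p$. Put $H(v)=\Phi(v,\dots,v)$.

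Corrupting one token with retention $w$ contracts KL by a factor of at most $\eta(w)$. By joint convexity we may take $\eta(w)=w$ for any $\pi$, and for uniform $\pi$ we take \eqref{eq:potts}. In both cases $\eta(1)=1$ and $\eta'(1)=\kappa$.

Fix $v\in(0,1)$, and let $\cE_i$ be the $i$th term of $\cE(qT_v\|pT_v)$. By the chain rule, $\cE_i$ is the conditional divergence of coordinate $i$ given the others. Further corruption of coordinate $i$ contracts this term and leaves the law of the other coordinates unchanged. Hence
\[
\Phi(v,\dots,vw,\dots,v)\le H(v)-(1-\eta(w))\cE_i .
\]
Letting $w\uparrow1$ gives $v\,\partial_i\Phi(v,\dots,v)\ge\kappa\cE_i$. Summing over $i$ and using Lemma~\ref{lem:defect},
\[
vH'(v)\ge\kappa\,\cE(qT_v\|pT_v)\ge\kappa\lambda\big(H(v)-\Delta_\lambda(p)\big).
\]
So $v^{-\kappa\lambda}(H(v)-\Delta_\lambda(p))$ is nondecreasing on $(0,1]$, which gives \eqref{eq:forward} for $u>0$. The case $u=0$ is immediate.

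\medskip\noindent\textbf{Optimality of the floor.} For masking and mask-free $p$,
\[
H(u)=\sum_{V\subseteq[D]}u^{|V|}(1-u)^{D-|V|}\,\KL(q^V\|p^V),
\]
so $H'(1)=\cE(q\|p)$. Suppose that \eqref{eq:forward} holds with a constant $\Delta$ in place of $\Delta_\lambda(p)$. Both sides agree at $u=1$, and comparing their left derivatives gives $\cE(q\|p)\ge\lambda(\KL(q\|p)-\Delta)$. As $q$ is arbitrary, $\Delta\ge\Delta_\lambda(p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reverse} (Reverse Contraction in Every Dimension)]
Drop the index $k$. Realize $R$ by drawing a full clean sequence $Z\sim P_\alpha(\cdot\mid X)$ and copying its coordinates in $U$. Call the result $Y$. If $X\sim p_\alpha$, then $Z\sim p$, and given $Z$ the law of $X$ is the product $T_\alpha(Z,\cdot)$. Since $b+(1-b)\alpha=\beta$, the law of $Y$ given $Z$ is $T_\beta(Z,\cdot)$. Thus $p_\alpha R=p_\beta$.

Now compare $X\sim q$ with $X\sim p_\alpha$. The two laws of $(X,Z)$ have divergence $H=\KL(q\|p_\alpha)$. Write $H=H_0+H_1$, where $H_0\le\eta_{\mathrm{KL}}(p_\alpha,P_\alpha)H$ is the divergence of $Z$, and $H_1$ is the conditional divergence of $X$ given $Z$. For a product reference $\nu$, any law $\xi$ and any $V\subseteq[D]$, the chain rule and convexity give
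\[
\KL(\xi^V\|\nu^V)\le\sum_{i\in V}\E_\xi\,\KL\big(\xi^i(\cdot\mid x^1,\dots,x^{i-1})\,\|\,\nu^i\big),
\]
with equality for $V=[D]$. Given $Z$ and $U$, the output $Y$ is a function of $X^{[D]\setminus U}$. Averaging the last display over $V=[D]\setminus U$ shows that the conditional divergence of $Y$ given $Z$ is at most $(1-b)H_1$. Therefore
\[
\KL(qR\|p_\beta)\le H_0+(1-b)H_1=(1-b)H+bH_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Dimension-Free Contraction Under Model Error)]\ \\
\textbf{The KL bound.} We may assume $H_k+e_k<\infty$. Compare the law of $(x,U,z^U)$ in the sampler with its law when $x\sim p_{\alpha_k}$ and $z^U\sim P^U_{\alpha_k}(\cdot\mid x)$. By the chain rule, their divergence is $H_k+e_k$. In both cases the state after the reverse move is the same function of $(x,U,z^U)$, and in the second case it has law $p_{\beta_k}$. So the sampler's law after the reverse move has divergence at most $H_k+e_k$ from $p_{\beta_k}$.

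Apply Lemma~\ref{lem:forward} with reference $p_{\beta_k}$, whose defect is at most $\Delta:=\Delta_\lambda(p)$ by Lemma~\ref{lem:defect}. This gives
\[
H_{k+1}-\Delta\le A_k(H_k-\Delta)+A_ke_k .
\]
Iterating from $H_1=0$ proves \eqref{eq:main}.

\medskip\noindent\textbf{The TV bound.} Since $q_1Q_1\cdots Q_K=p$,
\[
q_{K+1}-p=\sum_{k=1}^K(q_{k+1}-q_kQ_k)\,Q_{k+1}\cdots Q_K .
\]
Hence $\TV(q_{K+1},p)\le\sum_k\Gamma_k\TV(q_{k+1},q_kQ_k)$. In step $k$, condition on $x$, on $U$, and on all randomness of the forward move. The learned and exact outputs then differ only on the set $V$ of coordinates that lie in $U$ and are retained. This set contains each coordinate independently with probability $B_k$, and on it
\[
\TV\Big(\bigotimes_{i\in V}\hat P^i,P^V\Big)\le\sum_{i\in V}\TV(\hat P^i,P^i)+\TV\Big(\bigotimes_{i\in V}P^i,P^V\Big).
\]
Averaging gives $\TV(q_{k+1},q_kQ_k)\le B_k\epsilon_k^{\mathrm{TV}}+\delta_k^{\mathrm{TV}}$. The last term of the display vanishes unless $|V|\ge2$, so $\delta_k^{\mathrm{TV}}\le\binom D2B_k^2$.

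If $D=1$, then $Q_j=u_j(1-b_j)I+u_jb_jP_{\alpha_j}+(1-u_j)\mathbf 1\pi^T$. The first bound on $\Gamma_k$ follows because $\eta_{\mathrm{TV}}$ is convex and submultiplicative. For the second, every point mass has divergence at most $\Lambda_k$ from $p_{\alpha_{k+1}}$. By Lemmas~\ref{lem:forward}, \ref{lem:reverse} and~\ref{lem:defect}, every row of $Q_{k+1}\cdots Q_K$ has divergence at most $\Lambda_k\prod_{j>k}A_jC_j$ from $p$. Pinsker's inequality and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} (Exact Worst-Case Error)]
An $\ell$-accurate denoiser copies visible tokens and never outputs $M$. By induction, the coordinates are masked independently with probability $1-\alpha_k$ before step $k$. So the set $N=\{i\in U:x^i=M\}$ of newly decoded coordinates contains each coordinate independently with probability $h_k$. Only these coordinates contribute to $e_k$.

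\medskip\noindent\textbf{Step 1: The upper bound.} We have $b_k\epsilon_k\le Dh_k\ell(\alpha_k)$. Write $N=\{i_1,\dots,i_r\}$. The posterior is $p$ conditioned on the visible tokens, so adding one conditioning variable at a time gives
\[
\log\frac{\prod_{i\in N}P^i(z^i\mid x)}{P^N(z^N\mid x)}
=\sum_{1\le s<t\le r}\log\frac{P(z^{i_t}\mid x,z^{i_1},\dots,z^{i_{s-1}})}{P(z^{i_t}\mid x,z^{i_1},\dots,z^{i_s})}
\le\sum_{\{i,j\}\subseteq N}J_{ij}.
\]
Hence $\delta_k\le DJh_k^2$, and (a) follows from \eqref{eq:main}.

\medskip\noindent\textbf{Step 2: The instance.} If $\lambda<1$, fix $\mu\in(\lambda,1)$ such that
\begin{equation}\label{eq:mu}
2(1+\|\ell\|_\infty)(\mu-\lambda)/\lambda^2\le\gamma/2 .
\end{equation}
If $\lambda=1$, take $\mu=1$. Let $p$ be the distribution of Appendix~\ref{app:example}. For large $D$ it has $\Delta_\lambda(p)=0$, by Lemma~\ref{lem:example} if $\lambda<1$ and because it is a product if $\lambda=1$. Below, $o(1)$ refers to $D\to\infty$ and is uniform over schedules and over $u$.

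Suppose that $x$ has $n$ visible ones and $x^i=M$. Summing over the values $y$ of the other masked coordinates gives
\[
\frac{P^i(1\mid x)}{P^i(0\mid x)}=\frac{\sum_ye^{-\Psi_{n+1+|y|}}}{\sum_ye^{-\Psi_{n+|y|}}}\in[e^{-d_{n+1}},\zeta].
\]
Consequently,
\begin{equation}\label{eq:posterior}
-\log P^i(0\mid x)\le\zeta,\qquad-\log P^i(1\mid x)\le d_{n+1}+\zeta .
\end{equation}
Let the denoiser copy visible tokens. At a masked coordinate, let it output $1$ with probability
\[
\theta=(\ell(\alpha)-\zeta)/d_{n+1},
\]
and $0$ otherwise. For large $D$ we have $\theta\in[0,1]$. KL divergence is at most cross-entropy, so \eqref{eq:posterior} bounds the error at each masked token by $\theta d_{n+1}+\zeta=\ell(\alpha)$. The instance is therefore $\ell$-accurate.

\medskip\noindent\textbf{Step 3: Energy added by a reverse move.} Suppose that step $k$ starts with $n$ ones and writes $r$ new ones. Put $I_k=\E[\Psi_{n+r}-\Psi_n]$. Applying \eqref{eq:posterior} to the coordinates of $N$ in turn gives
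\begin{equation}\label{eq:I1}
e_k\le\E[-\log P^N(z^N\mid x)]\le I_k+\zeta Dh_k .
\end{equation}
Given $x$ and $N\ne\emptyset$, we have $r\sim\mathrm{Bin}(|N|,\theta)$, and
\[
d_{n+1}\mathbf 1_{\{r\ge1\}}\le\Psi_{n+r}-\Psi_n\le d_{n+1}r,\qquad
\Pr(r\ge1)\ge\theta\Big(|N|-\binom{|N|}2\Big).
\]
Since $\theta d_{n+1}=\ell(\alpha_k)-\zeta$ does not depend on $x$, taking expectations yields
\begin{equation}\label{eq:I2}
(\ell(\alpha_k)-\zeta)\big(Dh_k-\tfrac12D^2h_k^2\big)\le I_k\le\|\ell\|_\infty Dh_k .
\end{equation}

\noindent\textbf{Step 4: Energy removed by a forward move.} Let $g_n(u)=\E\Psi_Y$ for $Y\sim\mathrm{Bin}(n,u)$. Differentiating the binomial sum gives $ug_n'(u)=\E[Yd_Y]$, where the term with $Y=0$ is zero. By \eqref{eq:increments}, $ug_n'(u)\le\mu g_n(u)+L$. So $u^{-\mu}(g_n(u)+L/\mu)$ is nonincreasing, and
\begin{equation}\label{eq:thin}
g_n(u)+L/\mu\ge u^\mu(\Psi_n+L/\mu).
\end{equation}

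Take $q$ to be the point mass at the all-ones sequence, so that $\KL(q\|p)=\Psi_D+\log Z$. Under $p$, the probability that all coordinates in a set $V$ equal one is at most $e^{-\Psi_{|V|}}(1+\zeta)^D$. Thus
\[
\KL(qT_u\|pT_u)\ge g_D(u)-D\zeta\ge u^\mu\Psi_D-L/\mu-D\zeta .
\]
Since $\Psi_D=LD^\mu$, we obtain $\eta_{\mathrm{KL}}(p,T_u)\ge u^\mu-o(1)$. Also $u^\lambda-u^\mu\le(\mu-\lambda)/\lambda\le\gamma/2$. This proves the first claim of (b).

\medskip\noindent\textbf{Step 5: Accumulating the error.} Let $F_k$ be the expectation of $\Psi_n$ under $q_k$, where $n$ counts visible ones. By \eqref{eq:thin},
\[
F_{k+1}+L/\mu\ge u_k^\mu(F_k+I_k+L/\mu).
\]
Iterating, and then using \eqref{eq:I2}, Lemma~\ref{lem:weights} and \eqref{eq:mu}, gives
\[
F_{K+1}\ge\sum_ke^{-\mu s_k}I_k-\frac L\mu\ge\sum_kW_kI_k-\frac{\gamma D}2-\frac L\mu .
\]
Comparison with the distribution proportional to $D^{-|x|}$ bounds the Shannon entropy of $q_{K+1}$ by $(\log D)\,\E|x|+1$. Since $|x|\le\Psi_{|x|}/d_*$ and $Z\ge1$,
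\[
\KL(q_{K+1}\|p)\ge\Big(1-\frac{\log D}{d_*}\Big)F_{K+1}-1 .
\]
We have $L=o(D)$, $\log D=o(d_*)$ and $\sum_kW_kI_k\le\|\ell\|_\infty D/\lambda$. Therefore
\[
\tfrac1D\KL(q_{K+1}\|p)\ge\tfrac1D\sum_kW_kI_k-\gamma/2-o(1).
\]
Finally, $\zeta\sum_kW_kh_k\le\zeta/\lambda=o(1)$. Substituting \eqref{eq:I1} gives \eqref{eq:low1}, and substituting the lower bound in \eqref{eq:I2} gives \eqref{eq:low2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt} (Optimal Stochasticity)]\ \\
\textbf{The SRS bound.} In the restarting phase, $\alpha_k=a\big(\frac{k-1}{k+1}\big)^{1/\lambda}$. A telescoping product and \eqref{eq:concave} give
\[
W_k=\frac{k(k+1)}{m(m+1)},\qquad h_k\le\frac{2a}{\lambda(k+1)}\qquad(1\le k\le m).
\]
Over this phase, $\sum_kW_kh_k\le a/\lambda$ and $\sum_kW_kh_k^2\le4/(\lambda^2m)$. Also $\ell(\alpha_k)\le\ell(a)+\Lip(\ell)h_k$.

In the finishing phase, $W_k=1$ and $\sum_kh_k^2\le1/m$. Each of its steps satisfies $h_k\ell(\alpha_k)\le\int_{\alpha_k}^{\beta_k}\ell+\Lip(\ell)h_k^2$. Altogether,
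\[
\bar h\le\frac5{\lambda^2m},\qquad \cR\le G(a)+\Lip(\ell)\bar h ,
\]
and Theorem~\ref{thm:sharp}(a) gives the stated bound.

\medskip\noindent\textbf{No schedule does better.} Define $F(\alpha)=G^*-\int_\alpha^1\ell$. The inequality $G(\alpha)\ge G^*$ reads $\alpha F'(\alpha)\ge\lambda F(\alpha)$. Hence $F(0)\le0$, and $\alpha^{-\lambda}F(\alpha)$ is nondecreasing on $(0,1]$. In particular, $F(u\beta)\le u^\lambda F(\beta)$ for $u,\beta\in(0,1]$.

For any schedule, let $y_1=0$ and $y_{k+1}=u_k^\lambda\big(y_k+\int_{\alpha_k}^{\beta_k}\ell\big)$. If $y_k\ge F(\alpha_k)$, then $y_{k+1}\ge u_k^\lambda F(\beta_k)\ge F(\alpha_{k+1})$. By induction,
\[
\sum_kW_k\int_{\alpha_k}^{\beta_k}\ell=y_{K+1}\ge F(1)=G^* .
\]
Thus $\cR\ge G^*-\Lip(\ell)\bar h$ for every schedule. Apply \eqref{eq:low2} to the fixed instance of Theorem~\ref{thm:sharp}(b) and let $\bar h\to0$.
\end{proof}

\end{document}
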